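\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Exact graph conditions for consensus under discontinuous nonlinear protocols with randomly switching topologies}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the protocol $\dot x=-L(t)g(x)$ on directed graphs, where $g$ is any strictly increasing function and solutions are taken in the sense of Filippov. The times between switchings are independent, identically distributed and independent of the topologies. For stationary, and more generally recurrent, graph sequences we give a necessary and sufficient combinatorial condition for almost sure consensus under all edge weights that are bounded above and away from zero. A spanning tree in expectation, which suffices for linear protocols, is not enough. When the graph sequence is stationary and ergodic and the times between switchings can be arbitrarily short, the condition depends on $g$ only through whether it has no jump, one jump, or at least two. It can be tested in polynomial time in the first two cases and is coNP-complete in the third. For arbitrary bounded switching sequences, we show that the scrambling graphs in the theorem of Liu, Lu and Chen can be replaced by graphs with a spanning tree, and that their lower bound on the slope of $g$ can be dropped. The results are applied to blinking networks.

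\bigskip
{\bf Key words:} multiagent systems, consensus, Filippov solution, random switching, necessary and sufficient condition
\end{abstract}

\section{Introduction}\label{secIntro}

A group of agents reaches consensus when local exchanges of information drive all their states to one value. This is a basic step in formation control, flocking and distributed estimation; see Olfati-Saber, Fax, \& Murray (2007) for a survey. Since links fail and recover, one wants to know which changing communication patterns still lead to agreement.

For the linear protocol
\[
\dot x_i=\sum_{j=1}^n w_{ij}(t)(x_j-x_i),\qquad i=1,\dots,n,
\]
the links need not be present at the same time. A spanning tree in the graph accumulated over time windows of a fixed length is sufficient (Moreau, 2004). For random linear networks the corresponding condition is a spanning tree in expectation; see Matei, Martins, \& Baras (2008) for Markovian switching and Tahbaz-Salehi \& Jadbabaie (2010) for stationary ergodic switching in discrete time. Lin, Francis, \& Maggiore (2007) extended the joint connectivity condition to locally Lipschitz nonlinear systems with a dwell time.

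Discontinuous protocols are of interest because they can converge in finite time (Cort\'es, 2006). Liu, Lu, \& Chen (2015) studied
\begin{equation}\label{protocol}
\dot x_i=\sum_{j=1}^n w_{ij}(t)\,[g(x_j)-g(x_i)],\qquad i=1,\dots,n,
\end{equation}
where $g$ is strictly increasing with finitely many jumps in each bounded interval. Their Theorem 1 states that a fixed network reaches consensus exactly when it has a spanning tree. It also identifies the consensus value, and gives finite time convergence if the graph is strongly connected and that value is a jump of $g$. Their Theorem 2 treats random switching. It gives almost sure consensus if the difference quotients of $g$ have a positive lower bound and, infinitely often, the edges of weight at least $\delta>0$ form a \emph{scrambling} graph. In such a graph any two agents are adjacent or have a common in-neighbor, which is far more than linear protocols require.

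Wei, Yi, Sandberg, \& Johansson (2017) extended the fixed topology analysis to general monotone functions and listed switching topologies as a future problem. Frasca (2012) considered \eqref{protocol} on time-varying graphs for a quantizer $g$, which is not strictly increasing, with agreement up to the quantizer precision as the goal. G\'omez-Guti\'errez et al.\ (2018) allowed disconnected topologies for the different protocol $\dot x=f(-Lx)$. We know of no earlier necessary and sufficient condition for \eqref{protocol} with discontinuous $g$ under random switching.

In this paper we give such a condition. We assume that $g$ is strictly increasing, and that the times between switchings are independent and identically distributed (i.i.d.) and independent of the topologies. The answer differs from the linear one for two reasons. An agent resting on a jump of $g$ can resist a lower neighbor as long as it also listens to a suitable agent at its own level. Also, an agent may reach the largest state in finite time and then take over the task of keeping it. We record both effects in a combinatorial object called a \emph{split}, and prove the following.
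\begin{enumerate}
\item For a recurrent graph sequence, for example a stationary one, consensus holds almost surely for all weights bounded above and away from zero if and only if there is almost surely no split (Theorem \ref{thmMain}). If $g$ is locally Lipschitz except possibly for one jump, the condition is exact for each individual choice of weights.
\item For any bounded switching sequence, it suffices that the edges of weight at least $\delta$ contain a spanning tree infinitely often (Theorem \ref{thmTree}). No slope bound is needed. Both theorems of Liu, Lu, \& Chen follow as special cases.
\item If the graph sequence is stationary and ergodic and the times between switchings can be arbitrarily short, the condition becomes an intersection property of the set of possible graphs. It takes three forms, according as $g$ has no jump, one jump, or more (Theorem \ref{thmShort}). The last form is coNP-complete (Proposition \ref{propComplexity}).
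\end{enumerate}
In particular, a spanning tree in expectation is not sufficient, and adding a link can destroy consensus (Example \ref{exThree}).

Several ingredients have precedents. Two sequences of disjoint vertex sets are also the obstruction in the avoiding sets condition of Blondel \& Olshevsky (2014) for products of stochastic matrices. Chevalier, Hendrickx, \& Jungers (2015) related random products of such matrices to synchronizing words. Agents that slide on a discontinuity while being pulled from both sides occur in an example of slow convergence in Frasca (2012). Our hardness result is in the spirit of the result of Lachowski (2019) on disjoint quorums.

Section \ref{secPre} collects the tools. Section \ref{secMain} first describes the agents with extreme states under a fixed topology, and then states the results on switching. Section \ref{secBlink} treats blinking networks and Section \ref{secConclusion} concludes. The longer proofs are in the appendices.

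\section{Preliminaries}\label{secPre}

\subsection{Algebraic graph theory and matrix theory}

Graphs are directed, have no loops, and have vertex set $\V=\{1,\dots,n\}$ with $n\ge2$. A weight matrix $W=[w_{ij}]$ is nonnegative with zero diagonal, and its Laplacian is $L=[l_{ij}]=\diag(W\one)-W$. The graph $\G(L)$ has an edge $j\to i$ when $w_{ij}>0$. The \emph{$\delta$-graph} of $L$ keeps only the edges of weight at least $\delta$. We write $\G[S]$ for the subgraph induced by $S$, and use sets as subscripts for subvectors and submatrices. The notation $x_S=b$ means that $x_i=b$ for all $i\in S$.

A nonempty vertex set is \emph{closed} if no edge enters it from outside. A \emph{source component} is a strongly connected component that is closed. Every vertex can be reached from a source component. A graph has a spanning tree if and only if it has just one source component, that is, if and only if it has no two disjoint closed sets.

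If $\G(L)[U]$ is strongly connected, its own Laplacian has a unique left null vector $\xi$ with $\sum_{i\in U}\xi_i=1$, and $\xi$ is positive. For every $\gamma\in\R^n$ we then have
\begin{equation}\label{flux}
-\sum_{i\in U}\xi_i(L\gamma)_i=\sum_{i\in U}\sum_{j\notin U}\xi_iw_{ij}(\gamma_j-\gamma_i).
\end{equation}

\begin{definition}[Anchored set]
A nonempty set $S\subseteq\V$ is {\bf anchored} in $\G$ if every source component of $\G[S]$ is a source component of $\G$. Its {\bf base} is the union of the source components of $\G$ contained in $S$.
\end{definition}

Equivalently, every vertex of $S$ can be reached from the base by a path inside $S$. Closed sets are anchored, but edges may enter an anchored set outside its base. For example, in the graph $1\to2\leftarrow3$ the set $\{2,3\}$ is anchored with base $\{3\}$, and it is not closed.

\begin{lemma}\label{lemMatrix}
Let $S$ be anchored in $\G(L)$ with base $B$. Put $F=S\setminus B$ and $O=\V\setminus S$, and suppose that $F\ne\emptyset$.
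\begin{itemize}
\item[(i)] The matrix $Z=L_{FF}^{-1}$ exists and is nonnegative. The entries of $h=ZW_{FO}\one$ lie in $[0,1)$, and $\one-h=ZW_{FB}\one$.
\item[(ii)] If the edges inside $S$ have weight $\lambda$ and the edges entering $S$ have weight $1$, then $Z\to0$ and $h\to0$ as $\lambda\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $D$ be the diagonal part of $L_{FF}$. It is positive, since each vertex of $F$ has an incoming edge. The matrix $P=D^{-1}W_{FF}$ is substochastic. By following a path from $B$ backwards, we get from any index, through positive entries of $P$, to an index $j$ with $(W_{FB}\one)_j>0$. Row $j$ of $P$ has sum less than $1$. Hence $P$ has spectral radius less than $1$, $Z=\sum_{m\ge0}P^mD^{-1}\ge0$, and all entries of $ZW_{FB}\one$ are positive. Now multiply $L_{FF}\one=W_{FB}\one+W_{FO}\one$ by $Z$.

(ii) We have $L_{FF}=\lambda L'_{FF}+D'$, where $L'$ is the Laplacian of $\G(L)[S]$ with unit weights and $D'$ does not depend on $\lambda$. By (i), applied to this subgraph, $L'_{FF}$ is invertible. So $Z=O(1/\lambda)$.
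\end{proof}

In the setting of Lemma \ref{lemMatrix} we define
\[
\theta(L,S)=\max_{i\in F}h_i<1,\qquad \kappa(L,S)=\one^\top Z\one,
\]
and we set both to $0$ if $F=\emptyset$. For a given graph and set they are continuous in the edge weights. If $S$ is closed, then $\theta(L,S)=0$.

\subsection{Nonsmooth analysis}

Throughout, $g:\R\to\R$ is strictly increasing. A \emph{jump} is a point $s$ with $g(s^+)>g(s^-)$. The set of jumps is at most countable and may be dense. We have
\begin{equation}\label{mono}
s<s'\quad\Longrightarrow\quad g(s^+)<g(s'^-).
\end{equation}
Put $\K[g](s)=[g(s^-),g(s^+)]$ and $\K[g](x)=\prod_i\K[g](x_i)$ for $x\in\R^n$. A \emph{solution for $L$} is a Filippov solution of $\dot x=-Lg(x)$. This is an absolutely continuous function such that, for almost every $t$,
\begin{equation}\label{inclusion}
\dot x(t)=-L\gamma(t)\quad\text{for some }\gamma(t)\in\K[g](x(t)).
\end{equation}
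Solutions need not be unique.

We use the following facts about inclusions whose right-hand side is upper semicontinuous with nonempty compact convex values (Filippov, 1988, \S7). Solutions exist locally, they can be continued while they stay in a compact set, and a uniform limit of solutions is a solution.

\begin{lemma}\label{lemCompact}
Let $L_\nu\to L$, and let $x^\nu$ be uniformly bounded solutions for $L_\nu$ on $[0,\tau]$. Then a subsequence converges uniformly to a solution for $L$.
\end{lemma}
\begin{proof}
The $x^\nu$ have a common Lipschitz constant, so a subsequence converges uniformly. Apply the last of the facts above to the inclusion $\dot x\in-L\K[g](x)$, $\dot L=0$ in the variables $(x,L)$.
\end{proof}

We also need a chain rule. Let $y$ be absolutely continuous, let $\phi$ be locally bounded and continuous outside a countable set, and let $\Phi$ be a primitive of $\phi$. Then $\Phi(y(t))$ is absolutely continuous. For almost every $t$, either $\phi$ is continuous at $y(t)$ and $\frac{d}{dt}\Phi(y)=\phi(y)\dot y$, or $\frac{d}{dt}\Phi(y)=\dot y=0$. This holds because $\dot y=0$ almost everywhere on each level set of $y$.

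The next definition is the classical Osgood test for arrival in finite time.

\begin{definition}[Accessible level]
A number $b$ is {\bf accessible from below}, and a number $a$ is {\bf accessible from above}, if respectively
\[
\int_{b-1}^{b}\frac{ds}{g(b^+)-g(s)}<\infty,\qquad \int_a^{a+1}\frac{ds}{g(s)-g(a^-)}<\infty .
\]
\end{definition}

A jump is accessible from both sides, and so is $0$ for $g(s)=s^{1/3}$. A point near which $g$ is Lipschitz is accessible from neither side.

\subsection{Probability theory}

The Laplacian equals $L^k$ on $[t_k,t_{k+1})$, where $0=t_0<t_1<\cdots$. The numbers $\Delta t_k=t_{k+1}-t_k$ are called the \emph{durations}.

\begin{assumption}\label{asDurations}
The durations are i.i.d.\ with a law $\mu$ on $(0,\infty)$, and the sequence $\{\Delta t_k\}$ is independent of the sequence $\{L^k\}$.
\end{assumption}

Deterministic sequences are allowed. Let $\supp\mu$ be the support of $\mu$ in $[0,\infty)$, and put
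\[
\tau_*=\min\supp\mu .
\]
Thus $\tau_*=0$ for exponential durations, and $\tau_*>0$ when there is a dwell time. Almost surely, $t_k\to\infty$ and $\Delta t_k\ge\tau_*$ for all $k$.

A \emph{limit block} of $\{L^k\}$ is a cluster point $(\bar L^1,\dots,\bar L^r)$ of $(L^{k+1},\dots,L^{k+r})$ as $k\to\infty$, for some $r\ge1$.

\begin{lemma}\label{lemBlocks}
Under Assumption \ref{asDurations} the following holds almost surely. For every limit block $(\bar L^1,\dots,\bar L^r)$ and all $\tau_1,\dots,\tau_r\in\supp\mu$, there are $k_\nu\to\infty$ with $L^{k_\nu+j}\to\bar L^j$ and $\Delta t_{k_\nu+j}\to\tau_j$ for $j=1,\dots,r$.
\end{lemma}
\begin{proof}
Fix $r$, an open box $U$ of $r$-tuples of matrices, and an open box $I\subset\R^r$ with $\mu^{\otimes r}(I)>0$, both with rational corners. Condition on $\{L^k\}$. If the blocks $(L^{k+1},\dots,L^{k+r})$ visit $U$ infinitely often, select infinitely many visits with disjoint index sets. The corresponding blocks of durations are independent, and each lies in $I$ with probability $\mu^{\otimes r}(I)$. By the second Borel--Cantelli lemma, infinitely many of them do. There are countably many triples $(r,U,I)$, so the claim follows.
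\end{proof}

A sequence of graphs is \emph{recurrent} if every finite block of consecutive terms that occurs in it occurs infinitely often. Periodic sequences are recurrent. Stationary sequences are almost surely recurrent, by the Poincar\'e recurrence theorem, and so are irreducible finite Markov chains with any initial state.

\section{Consensus analysis}\label{secMain}

\subsection{Extreme agents in networks with fixed topology}

We state the lemmas of this subsection mainly for the largest state. The substitution $x\mapsto-x$, $g(s)\mapsto-g(-s)$ gives their mirror images for the smallest state. The first is the shrinking property of Liu, Lu, \& Chen (2015), which we reprove for our class of functions.

\begin{lemma}\label{lemShrink}
Along every solution, $\max_ix_i$ is nonincreasing and $\min_ix_i$ is nondecreasing. Hence all solutions extend to $[0,\infty)$.
\end{lemma}
\begin{proof}
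The function $M=\max_ix_i$ is absolutely continuous. Take $t$ at which $\dot M$ exists and \eqref{inclusion} holds, and choose $i$ with $\gamma_i(t)$ largest. By \eqref{mono}, $x_i(t)=M(t)$. Since $M-x_i\ge0$ vanishes at $t$, we get $\dot M=\dot x_i=\sum_jw_{ij}(\gamma_j-\gamma_i)\le0$.
\end{proof}

The next lemma restricts the set of agents that can keep the largest state from falling.

\begin{lemma}\label{lemTop}
Let $x$ be a solution for $L$ on $[0,\tau]$, $\tau>0$, with $\max_ix_i(t)\equiv b$. Put $S(t)=\{i:x_i(t)=b\}$.
\begin{itemize}
\item[(i)] $S(\tau)$ is anchored in $\G(L)$, and its base is contained in $S(0)$.
\item[(ii)] If $b$ is not a jump, then $S(\tau)$ is closed in $\G(L)$.
\item[(iii)] If $b$ is not accessible from below, then $S(\tau)\subseteq S(0)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $U$ be a source component of $\G(L)[S(\tau)]$, and put $y=\sum_{i\in U}\xi_ix_i$ with $\xi$ as in \eqref{flux}. Then $y\le b$ and $y(\tau)=b$. Every edge $j\to i$ entering $U$ has $j\notin S(\tau)$. So for $t$ near $\tau$ we have $x_j(t)<x_i(t)$, and hence $\gamma_j(t)<\gamma_i(t)$. If there is such an edge, \eqref{flux} gives $\dot y<0$ almost everywhere near $\tau$, which contradicts $y\le y(\tau)$. Thus $U$ is a source component of $\G(L)$. Now \eqref{flux} gives $y\equiv b$, so $U\subseteq S(0)$.

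(ii) All $\gamma_j$ are at most $g(b)$. Let $i\in S(\tau)$, so that $\gamma_i(t)\to g(b)$ as $t\to\tau$. For $j\notin S(\tau)$, the value $\gamma_j(t)$ stays below a constant smaller than $g(b)$ near $\tau$. An edge $j\to i$ would therefore give $\dot x_i<0$ almost everywhere near $\tau$, which is impossible.

(iii) Suppose that $x_i(0)<b=x_i(\tau)$. We have $\dot x_i\le l_{ii}(g(b^+)-\gamma_i)$. Until $x_i$ first reaches $b$, the chain rule gives
\[
\int_{x_i(0)}^{x_i(t)}\frac{ds}{g(b^+)-g(s)}\le l_{ii}\tau .
\]
Letting $t$ tend to that first time shows that $b$ is accessible from below.
\end{proof}

Conversely, an anchored set can be brought to the largest state and held there, provided that the influence from outside is weak enough.

\begin{lemma}\label{lemHold}
Let $a<b$, and let $S$ be anchored in $\G(L)$ with base $B$. Write $\theta=\theta(L,S)$ and $\kappa=\kappa(L,S)$, and suppose that
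\begin{equation}\label{H1}
\beta:=(1-\theta)g(b^+)+\theta g(a^-)\ \ge\ g(b^-).
\end{equation}
Let $x$ be a solution for $L$ on $[0,\tau]$ with values in $[a,b]^n$, for which $x_B\equiv b$ and $\gamma_B\equiv g(b^+)$. Then $x_S(\tau)=b$, provided that
\begin{equation}\label{H2}
x_S(0)=b\qquad\text{or}\qquad\kappa\int_a^b\frac{ds}{\beta-g(s)}\le\tau .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $F=S\setminus B\ne\emptyset$, and we use the notation of Lemma \ref{lemMatrix}. Put
\[
\bar\gamma=g(b^+)(\one-h)+g(a^-)h,\qquad v=\bar\gamma-\gamma_F .
\]
Then $\bar\gamma_i\ge\beta$ for $i\in F$, and $L_{FF}\bar\gamma=g(b^+)W_{FB}\one+g(a^-)W_{FO}\one$. Since all $\gamma_j\ge g(a^-)$, it follows that $\dot x_F\ge L_{FF}v$ entrywise.

Let $v_+$ be the entrywise positive part of $v$. We claim the Kato-type inequality
\begin{equation}\label{kato}
\dot x_F\ge L_{FF}v_+\quad\text{for almost every }t\in(0,\tau).
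\end{equation}
If $v_i>0$, then $(L_{FF}v)_i\ge(L_{FF}v_+)_i$, because the off-diagonal entries of $L_{FF}$ are nonpositive. If $v_i\le0$, then $\gamma_i\ge\beta\ge g(b^-)$, so $x_i(t)=b$ by \eqref{mono}. Then $t$ is a maximum point of $x_i$, and $\dot x_i(t)=0\ge(L_{FF}v_+)_i$. This proves \eqref{kato}.

The function $z=\kappa^{-1}\one^\top Zx_F$ is a convex combination of the $x_i$, $i\in F$, with positive coefficients. So $z=b$ exactly when $x_F=b$. By \eqref{kato}, $\kappa\dot z\ge\one^\top v_+\ge0$. This settles the first case of \eqref{H2}.

In the second case, suppose that $z(\tau)<b$, so that $z<b$ on $[0,\tau]$. At each time some $i\in F$ has $x_i\le z$, and hence $\gamma_i\le g(z^+)$. Therefore $\kappa\dot z\ge\beta-g(z^+)>0$ almost everywhere. The chain rule gives
\[
\tau\le\kappa\int_{z(0)}^{z(\tau)}\frac{ds}{\beta-g(s)}<\kappa\int_a^b\frac{ds}{\beta-g(s)},
\]
contrary to \eqref{H2}.
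\end{proof}

\subsection{Consensus in networks with randomly switching topologies}

We now consider
\begin{equation}\label{system}
\dot x(t)\in-L^k\K[g](x(t)),\qquad t\in[t_k,t_{k+1}).
\end{equation}
We say that \eqref{system} \emph{reaches consensus almost surely} if, on an event of probability one, all coordinates of every solution, from every initial value, converge to a common limit.

\begin{definition}[Split]\label{defSplit}
Let $a<b$. An {\bf $(a,b)$-split} of a finite or infinite graph sequence $\{\G^k\}$ is a sequence of pairs $(S_k,T_k)$ of disjoint nonempty vertex sets with the following properties.
\begin{itemize}
\item[(S1)] $S_k$ is anchored in $\G^k$. If $b$ is not a jump, then $S_k$ is closed in $\G^k$.
\item[(S2)] For every index $k$ but the first, the base of $S_k$ in $\G^k$ is contained in $S_{k-1}$. If $\tau_*=0$, or if $b$ is not accessible from below, then $S_k\subseteq S_{k-1}$.
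\item[(S3)] The sets $T_k$ satisfy (S1) and (S2) with $a$ in place of $b$ and ``above'' in place of ``below''.
\end{itemize}
\end{definition}

One should think of $S_k$ and $T_k$ as the agents at the levels $b$ and $a$ at time $t_{k+1}$. Each level enters the definition only by being a jump, an accessible point of continuity, or neither. So there are at most nine kinds of splits. By K\"onig's lemma, an infinite sequence has an $(a,b)$-split if and only if each of its finite initial segments has one.

Let $\{\G^k\}$ be a random graph sequence independent of the durations. A \emph{weighting} of it is a random sequence $\{L^k\}$, independent of the durations, such that $\G(L^k)=\G^k$ and all edge weights lie in a nonrandom compact subinterval of $(0,\infty)$. We call a real number \emph{singular} if it is a jump, or if $\tau_*>0$ and it is accessible from at least one side.

\begin{theorem}\label{thmMain}
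Let $g$ be strictly increasing and let Assumption \ref{asDurations} hold.
\begin{itemize}
\item[(i)] Suppose that almost surely, for all $a<b$, the sequence $\{L^k\}$ has a limit block whose graphs have no $(a,b)$-split. Then \eqref{system} reaches consensus almost surely.
\item[(ii)] Let $\{\G^k\}$ be almost surely recurrent. Then \eqref{system} reaches consensus almost surely for every weighting of $\{\G^k\}$ if and only if
\begin{equation}\label{criterion}
\text{almost surely, $\{\G^k\}$ has no $(a,b)$-split for any $a<b$.}
\end{equation}
\item[(iii)] In the setting of (ii), suppose that $g$ has no singular point, or that its only singular point is a jump. Then for each individual weighting, \eqref{criterion} is necessary and sufficient for almost sure consensus.
\end{itemize}
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{appMain}.

\begin{remark}
Part (ii) identifies the weakest condition on a recurrent graph sequence that guarantees consensus without knowledge of the weights. The unfavorable weighting in its proof may depend on the whole graph sequence. Outside case (iii), we do not determine which particular weightings fail.
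\end{remark}

\begin{remark}
For i.i.d.\ graphs, \eqref{criterion} says that for each kind of split that $g$ gives rise to, some finite word of graphs of positive probability has no split of that kind. This is a finite test. Indeed, the collection of possible last pairs $(S_k,T_k)$ takes finitely many values, and it is updated by a fixed rule when one more graph is read.
\end{remark}

Limit blocks of length one already give the following theorem, which needs no recurrence.

\begin{theorem}\label{thmTree}
Let $g$ be strictly increasing, let Assumption \ref{asDurations} hold, let $\{L^k\}$ be bounded, and let $\delta>0$.
\begin{itemize}
\item[(i)] If almost surely the $\delta$-graph of $L^k$ has a spanning tree for infinitely many $k$, then \eqref{system} reaches consensus almost surely.
\item[(ii)] If almost surely the $\delta$-graph of $L^k$ is strongly connected for infinitely many $k$, then almost surely every solution whose consensus value is a jump reaches that value in finite time.
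\end{itemize}
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{appTree}.

\begin{remark}
Two vertices in different source components are not adjacent and have no common in-neighbor. So a scrambling graph has a spanning tree, and part (i) contains Theorem 2 of Liu, Lu, \& Chen (2015), without its slope bound or its restriction on the jumps. Taking $L^k\equiv L$ gives the convergence statements of their Theorem 1. The consensus value is then the weighted average over the source component, which is conserved by \eqref{flux}. If there is no spanning tree, two disjoint closed sets can stay at different values forever.
\end{remark}

When $\tau_*=0$, the order of the graphs no longer matters. For a set $\mathscr G$ of graphs, call a vertex set \emph{$\mathscr G$-anchored} if it is anchored in every member of $\mathscr G$, and \emph{$\mathscr G$-closed} if it is closed in every member. The $\mathscr G$-closed sets are the closed sets of the union of these graphs. There is no such description of the $\mathscr G$-anchored sets.

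\begin{theorem}\label{thmShort}
Let $g$ be strictly increasing and let Assumption \ref{asDurations} hold with $\tau_*=0$. Let $\{\G^k\}$ be almost surely recurrent, and let the set of graphs occurring in it be almost surely equal to a nonrandom set $\mathscr G$. (This holds for every stationary ergodic sequence.)
\begin{itemize}
\item[(i)] Let $g$ be continuous. For each weighting, \eqref{system} reaches consensus almost surely if and only if the union of the graphs in $\mathscr G$ has a spanning tree.
\item[(ii)] Let $g$ have exactly one jump. For each weighting, \eqref{system} reaches consensus almost surely if and only if every $\mathscr G$-anchored set meets every $\mathscr G$-closed set.
\item[(iii)] Let $g$ have at least two jumps. Then \eqref{system} reaches consensus almost surely for every weighting if and only if any two $\mathscr G$-anchored sets meet. If this condition fails, consensus fails for a weighting in which $L^k$ is a function of $\G^k$ alone.
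\end{itemize}
\end{theorem}
\begin{proof}
Since $\tau_*=0$, the sets $S_k$ and $T_k$ of an infinite split are nonincreasing, so they are eventually equal to fixed sets $S$ and $T$. Every member of $\mathscr G$ occurs infinitely often. Hence $S$ and $T$ are disjoint and $\mathscr G$-anchored, $S$ is $\mathscr G$-closed unless $b$ is a jump, and $T$ is $\mathscr G$-closed unless $a$ is a jump. Conversely, any such pair gives a constant split. The singular points are exactly the jumps, so Theorem \ref{thmMain}(ii) and (iii) give the three equivalences. For a constant split, the weighting constructed in Appendix \ref{appMain} depends only on the current graph.
\end{proof}

\begin{proposition}\label{propComplexity}
Given $\mathscr G$ as a list of graphs, the conditions in Theorem \ref{thmShort}(i) and (ii) can be tested in polynomial time. Deciding the condition in Theorem \ref{thmShort}(iii) is coNP-complete.
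\end{proposition}
\noindent{\bf Proof:} See Appendix \ref{appComplexity}.

\medskip
The first example below shows that failure is not always confined to exceptional initial values or to special Filippov solutions.

\begin{example}\label{exThree}
Take three agents, unit weights, and the graphs
\[
\G':\ 1\to2,\ 3\to2,\qquad\qquad \G'':\ 2\to3,\ 3\to2 .
\]
Their union has a spanning tree. However, $\{1\}$ is closed in both graphs and $\{2,3\}$ is anchored in both. Let $g(s)=s$ for $s<0$ and $g(s)=s+1$ for $s\ge0$, which is the function used in the simulations of Liu, Lu, \& Chen (2015).

The state $x_1$ is constant; take it in $(-1,0)$. We claim that the region $x_2\ge0$, $x_3>0$ is invariant. Under $\G'$, the state $x_3$ is constant, and $\dot x_2=x_1+x_3+1-2x_2>0$ whenever $x_2<0$. Under $\G''$, the sum $x_2+x_3$ is constant, $\min\{x_2,x_3\}$ does not decrease, and $x_3$ increases whenever it is below $(x_2+x_3)/2$. This proves the claim. So for every switching signal, no solution starting in the open set $(-1,0)\times(0,\infty)^2$ reaches consensus.

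Now delete the edge $3\to2$ from $\G'$. Every set anchored in both graphs then contains agent $1$. If the two graphs are drawn independently with probability $1/2$ each and $\tau_*=0$, Theorem \ref{thmShort} gives almost sure consensus for every $g$. Thus the extra link is what prevents consensus.
\end{example}

\begin{example}\label{exFour}
The distinction between $\tau_*=0$ and $\tau_*>0$ matters even for continuous $g$. Let
\[
\G':\ 1\to2,\ 3\to4,\qquad\qquad \G'':\ 2\to3,\ 4\to1
\]
be drawn independently with probability $1/2$ each. The only set anchored in both is $\V$. So if $\tau_*=0$, consensus holds almost surely for every $g$ and every weighting.

Suppose instead that $\tau_*>0$, and take $g(s)=s+s^{1/3}+(s-1)^{1/3}$, for which $0$ and $1$ are accessible from both sides. Use the closed sets $\{1,2\},\{3,4\}$ for $\G'$, and $\{2,3\},\{4,1\}$ for $\G''$. Their bases are $\{1\},\{3\}$ and $\{2\},\{4\}$. Both partitions separate $1$ from $3$ and $2$ from $4$. Hence the two sets can be labelled $S_k$ and $T_k$ at each step so as to form a $(0,1)$-split. By the construction in Appendix \ref{appMain}, consensus fails when all weights equal a sufficiently large constant.
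\end{example}

\section{Applications to blinking models}\label{secBlink}

In the blinking model of Belykh, Belykh, \& Hasler (2004), links are switched on and off at random. Liu, Lu, \& Chen (2015) proved consensus for a directed version by using the positive probability that the graph is complete. We can now treat arbitrary sparse patterns of possible links. In this section $g$ is strictly increasing, Assumption \ref{asDurations} holds, and the weighting is arbitrary.

\begin{corollary}\label{corIndependent}
Let the link $j\to i$ be present with probability $p_{ij}\in[0,1]$, independently over links and intervals. Then \eqref{system} reaches consensus almost surely if and only if the graph $\mathcal H$ of links with $p_{ij}>0$ has a spanning tree.
\end{corollary}
\begin{proof}
Almost surely $\G^k=\mathcal H$ infinitely often, so sufficiency follows from Theorem \ref{thmTree}(i). If $\mathcal H$ has no spanning tree, it has two disjoint closed sets, and these can stay at different values.
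\end{proof}

This covers, for instance, a directed path with $n\ge3$, no subgraph of which is scrambling. Independence between links cannot simply be omitted: Example \ref{exThree} is a blinking network with one permanent link and two links that exclude each other. Dependence does no harm in the following two cases.

\begin{corollary}\label{corDependent}
Let $\{\G^k\}$ be stationary and ergodic, and let $\mathscr G$ be the set of graphs of positive probability. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] In each graph of $\mathscr G$, every edge lies on a directed cycle, as it does in undirected or balanced graphs.
\item[(b)] Each graph of $\mathscr G$ has at most one edge, and $\tau_*=0$.
\end{itemize}
Then \eqref{system} reaches consensus almost surely if and only if the union of the graphs in $\mathscr G$ has a spanning tree.
\end{corollary}
\begin{proof}
Necessity is as before. In case (a), no edge joins different strongly connected components, so an anchored set is closed and equals its base. By (S2), the sets of a split are nonincreasing. In case (b), anchored sets are again closed, and the sets of a split are nonincreasing because $\tau_*=0$. In both cases an infinite split ends in two disjoint $\mathscr G$-closed sets. If the union has a spanning tree, there are no such sets, and Theorem \ref{thmMain}(ii) applies.
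\end{proof}

\section{Conclusion}\label{secConclusion}

For strictly increasing protocols with i.i.d.\ durations and recurrent graph sequences, the absence of a split is the exact graph condition for almost sure consensus under all weightings. The condition depends on the jumps of $g$, on the levels that can be reached in finite time, and on whether there is a dwell time. For general bounded sequences, a spanning tree with weights bounded away from zero that appears infinitely often is sufficient. Two questions are left open: the rate of convergence, and a criterion for a prescribed weighting when Theorem \ref{thmMain}(iii) does not apply.

\bigskip
\noindent{\bf\Large References}
\begin{description}
\item Belykh, I., Belykh, V., \& Hasler, M. (2004). Blinking model and synchronization in small-world networks with a time-varying coupling, {\it Physica D}, 195, 188--206.

\item Blondel, V., \& Olshevsky, A. (2014). How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard, {\it SIAM Journal on Control and Optimization}, 52; arXiv:1202.3167.

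\item Chevalier, P.-Y., Hendrickx, J., \& Jungers, R. (2015). Reachability of consensus and synchronizing automata, arXiv:1505.00144.

\item Cort\'es, J. (2006). Finite-time convergent gradient flows with applications to network consensus, {\it Automatica}, 42, 1993--2000.

\item Filippov, A. (1988). Differential equations with discontinuous righthand sides, Kluwer.

\item Frasca, P. (2012). Continuous-time quantized consensus: convergence of Krasovskii solutions, {\it Systems \& Control Letters}, 61, 273--278.

\item G\'omez-Guti\'errez, D., V\'azquez, C., \v{C}elikovsk\'y, S., S\'anchez-Torres, J., \& Ruiz-Le\'on, J. (2018). On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs, arXiv:1811.00111.

\item Lachowski, {\L}. (2019). Complexity of the quorum intersection property of the Federated Byzantine Agreement System, arXiv:1902.06493.

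\item Lin, Z., Francis, B., \& Maggiore, M. (2007). State agreement for continuous-time coupled nonlinear systems, {\it SIAM Journal on Control and Optimization}, 46, 288--307.

\item Liu, B., Lu, W., \& Chen, T. (2015). Consensus in continuous-time multiagent systems under discontinuous nonlinear protocols, {\it IEEE Transactions on Neural Networks and Learning Systems}, 26, 290--301. Theorem numbers refer to arXiv:1311.5956.

\item Matei, I., Martins, N., \& Baras, J. (2008). Almost sure convergence to consensus in Markovian random graphs, {\it 47th IEEE Conference on Decision and Control}, 3535--3540.

\item Moreau, L. (2004). Stability of continuous-time distributed consensus algorithms, {\it 43rd IEEE Conference on Decision and Control}, 3998--4003.

\item Olfati-Saber, R., Fax, J., \& Murray, R. (2007). Consensus and cooperation in networked multi-agent systems, {\it Proceedings of the IEEE}, 95, 215--233.

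\item Tahbaz-Salehi, A., \& Jadbabaie, A. (2010). Consensus over ergodic stationary graph processes, {\it IEEE Transactions on Automatic Control}, 55, 225--230.

\item Wei, J., Yi, X., Sandberg, H., \& Johansson, K. (2017). Nonlinear consensus protocols with applications to quantized systems, arXiv:1704.03054.
\end{description}

\appendix
\section{Proof of Theorem \ref{thmMain}}\label{appMain}

For $a<b$ and disjoint nonempty sets $S,T$, define the compact sets
\[
X=\{x\in\R^n:\min_ix_i=a,\ \max_ix_i=b\},\qquad X(S,T)=\{x\in X:x_S=b,\ x_T=a\}.
\]
For $y\in X$, let $S(y)=\{i:y_i=b\}$ and $T(y)=\{i:y_i=a\}$.

\medskip
\noindent{\em Part (i).} Fix a realization for which the hypothesis and the conclusion of Lemma \ref{lemBlocks} hold, and $t_k\to\infty$. Let $x$ be any solution. By Lemma \ref{lemShrink}, the limits $a=\lim_{t\to\infty}\min_ix_i(t)$ and $b=\lim_{t\to\infty}\max_ix_i(t)$ exist. Suppose that $a<b$, and take a limit block $(\bar L^1,\dots,\bar L^r)$ whose graphs have no $(a,b)$-split.

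We define positive numbers $\tau_j\in\supp\mu$ and compact sets $Y_j\subseteq X$ by induction, starting with $Y_0=X$. Once $\tau_j$ is chosen, $Y_j$ is the set of endpoints of those solutions for $\bar L^j$ on $[0,\tau_j]$ that start in $Y_{j-1}$ and remain in $X$. It is compact by Lemma \ref{lemCompact}. The choice of $\tau_j$ is as follows.

If $\tau_*>0$, take $\tau_j=\tau_*$. If $\tau_*=0$, then $\supp\mu$ contains arbitrarily small positive numbers. The compact set $Y_{j-1}$ has positive distance from each of the finitely many sets $X(S,T)$ that it does not meet, and solutions for $\bar L^j$ in $X$ have uniformly bounded speed. So we can take $\tau_j$ small enough that
\begin{equation}\label{faces}
Y_j\cap X(S,T)\ne\emptyset\quad\Longrightarrow\quad Y_{j-1}\cap X(S,T)\ne\emptyset
\end{equation}
for all $S,T$. If $Y_{j-1}$ is empty, any positive $\tau_j\in\supp\mu$ will do.

We claim that $Y_r=\emptyset$. Otherwise pick $y^r\in Y_r$, and define $y^{j-1}\in Y_{j-1}$ from $y^j\in Y_j$ for $j=r,\dots,2$ as follows. If $\tau_*>0$, let $y^{j-1}$ be the initial point of a solution that witnesses $y^j\in Y_j$. If $\tau_*=0$, use \eqref{faces} to choose $y^{j-1}\in Y_{j-1}\cap X(S(y^j),T(y^j))$.

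Put $S_j=S(y^j)$ and $T_j=T(y^j)$. Every $y^j$ is the endpoint of a solution for $\bar L^j$ in $X$, so (S1) holds by Lemma \ref{lemTop}(i) and (ii). If $\tau_*>0$, then (S2) holds by Lemma \ref{lemTop}(i) and (iii). If $\tau_*=0$, then $S_j\subseteq S_{j-1}$ by construction, and (S2) holds again. The mirror argument gives (S3). Thus the graphs of the block have an $(a,b)$-split. This contradiction proves the claim.

By Lemma \ref{lemBlocks}, there are $k_\nu\to\infty$ with $L^{k_\nu+j}\to\bar L^j$ and $\Delta t_{k_\nu+j}\to\tau_j$ for $j=1,\dots,r$. The functions
\[
s\mapsto x(t_{k_\nu+j}+s\,\Delta t_{k_\nu+j}),\qquad s\in[0,1],
\]
are uniformly bounded solutions for the Laplacians $\Delta t_{k_\nu+j}L^{k_\nu+j}$. By Lemma \ref{lemCompact}, along a common subsequence they converge uniformly to solutions $u^j$ for $\tau_j\bar L^j$. These take values in $X$, and $u^j(0)=u^{j-1}(1)$ for $j\ge2$. The function $t\mapsto u^j(t/\tau_j)$ is a solution for $\bar L^j$ on $[0,\tau_j]$. By induction $u^j(1)\in Y_j$ for every $j$, which contradicts $Y_r=\emptyset$. Hence $a=b$.

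\medskip
\noindent{\em Sufficiency in (ii) and (iii).} Fix a recurrent realization of $\{\G^k\}$ without splits, and let $a<b$. By K\"onig's lemma, some finite initial segment has no $(a,b)$-split. This segment occurs infinitely often. The weights lie in a compact subinterval of $(0,\infty)$, so along these occurrences $\{L^k\}$ has a limit block with exactly the same graphs. Part (i) applies.

\medskip
\noindent{\em Construction of a solution from a split.} Let $(S_k,T_k)_{k\ge0}$ be an $(a,b)$-split of $\{\G(L^k)\}$, and let $\Delta t_k\ge\tau_*$ for all $k$. Put $S_{-1}=S_0$, $T_{-1}=T_0$, and
\[
\theta_k=\theta(L^k,S_k),\qquad\kappa_k=\kappa(L^k,S_k),\qquad\beta_k=(1-\theta_k)g(b^+)+\theta_kg(a^-).
\]
Suppose that for every $k$,
\begin{equation}\label{C}
\beta_k\ge g(b^-),\quad\text{and either}\quad S_k\subseteq S_{k-1}\quad\text{or}\quad\kappa_k\int_a^b\frac{ds}{\beta_k-g(s)}\le\tau_*,
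\end{equation}
and that the mirror image of \eqref{C} holds for $T_k$. Note that \eqref{C} holds for all weights when the $S_k$ are closed and nonincreasing. We construct a solution with $x(t_k)\in X(S_{k-1},T_{k-1})$ for every $k$. Such a solution does not reach consensus.

Start at any point of $X(S_0,T_0)$, and suppose that $x(t_k)\in X(S_{k-1},T_{k-1})$. Let $B$ and $B'$ be the bases of $S_k$ and $T_k$. By (S2) and (S3), $x_B(t_k)=b$ and $x_{B'}(t_k)=a$. On $[t_k,t_{k+1}]$ prescribe
\[
x_B=b,\quad\gamma_B=g(b^+),\qquad x_{B'}=a,\quad\gamma_{B'}=g(a^-).
\]
Since $B$ and $B'$ are closed, the rows of \eqref{inclusion} indexed by $B\cup B'$ are satisfied. The remaining rows form an inclusion with an upper semicontinuous, compact convex valued right-hand side, so they have a local solution. Together with the prescribed coordinates it solves the full system. By Lemma \ref{lemShrink} it stays in $[a,b]^n$, and so it continues to $t_{k+1}$ with the same prescribed values. Lemma \ref{lemHold} and its mirror image give $x(t_{k+1})\in X(S_k,T_k)$.

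\medskip
\noindent{\em Necessity in (ii).} Suppose that \eqref{criterion} fails. There are finitely many kinds of splits, so for some fixed $a<b$ an $(a,b)$-split exists with positive probability. By K\"onig's lemma this event is a countable intersection of cylinder events. On it, choose the lexicographically first split, which is a measurable function of $\{\G^k\}$. Give weight $\lambda$ to the edges of $\G^k$ that have both ends in $S_k$ or both ends in $T_k$, and weight $1$ to the other edges. Outside the event use unit weights. This defines a weighting.

There are finitely many triples $(\G^k,S_k,T_k)$. So by Lemma \ref{lemMatrix}(ii), $\theta_k$ and $\kappa_k$ tend to $0$ as $\lambda\to\infty$, uniformly in $k$ and in the realization. We check \eqref{C} for large $\lambda$.
\begin{itemize}
\item Let $b$ be a jump. For large $\lambda$ we have $\beta_k\ge\frac12(g(b^+)+g(b^-))$, so the integrals in \eqref{C} are uniformly bounded. If $\tau_*>0$, the integral inequality therefore holds for large $\lambda$. If $\tau_*=0$, then $S_k\subseteq S_{k-1}$.
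\item Let $b$ not be a jump. Then $S_k$ is closed, so $\theta_k=0$ and $\beta_k=g(b)$. If $\tau_*>0$ and $b$ is accessible from below, the integral is a finite constant, and the inequality holds for large $\lambda$. Otherwise $S_k\subseteq S_{k-1}$.
\end{itemize}
The same argument applies to $T_k$. For large $\lambda$, the construction above thus gives, with positive probability, a solution that does not reach consensus.

\medskip
\noindent{\em Necessity in (iii).} Fix any weighting, and a realization that has a split and satisfies $\Delta t_k\ge\tau_*$ for all $k$. The sets attached to a nonsingular level are closed and nonincreasing. If $g$ has no singular point, both families are of this type, and the construction applies at once.

Otherwise let $c$ be the only singular point, and let $J=g(c^+)-g(c^-)>0$. At least one of the two levels of the split is nonsingular. After exchanging the names of the two families if necessary, the $T_k$ are closed and nonincreasing. The $S_k$ are anchored, the base of $S_k$ lies in $S_{k-1}$, and $S_k\subseteq S_{k-1}$ if $\tau_*=0$. Since $c$ is a jump, $(S_k,T_k)$ is therefore an $(a,c)$-split for every $a<c$. The mirror image of \eqref{C} holds for the $T_k$.

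There are finitely many graphs and sets, and the weights range over a compact subinterval of $(0,\infty)$. By continuity there are constants $\bar\theta<1$ and $\bar\kappa<\infty$ with $\theta_k\le\bar\theta$ and $\kappa_k\le\bar\kappa$ for all $k$. Take $b=c$. As $a\uparrow c$,
\[
\beta_k\ge(1-\bar\theta)g(c^+)+\bar\theta g(a^-)\longrightarrow g(c^-)+(1-\bar\theta)J .
\]
So for $a$ close to $c$ we have $\beta_k\ge g(c^-)+\frac12(1-\bar\theta)J$ for all $k$, and
\[
\kappa_k\int_a^c\frac{ds}{\beta_k-g(s)}\le\frac{2\bar\kappa(c-a)}{(1-\bar\theta)J}.
\]
If $\tau_*>0$, the right-hand side is at most $\tau_*$ for $a$ close to $c$. If $\tau_*=0$, then $S_k\subseteq S_{k-1}$. In both cases \eqref{C} holds, and the construction gives a solution that does not reach consensus.\qquad$\square$

\section{Proof of Theorem \ref{thmTree}}\label{appTree}

(i) There are finitely many graphs and $\{L^k\}$ is bounded. So along some subsequence the $\delta$-graphs contain one fixed spanning tree and $L^k$ converges to a Laplacian $\bar L$. The graph $\G(\bar L)$ contains that tree, and hence has only one source component. Every anchored set contains this component, so $\G(\bar L)$ has no split. Theorem \ref{thmMain}(i) applies with $r=1$.

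(ii) In the same way we get a cluster point $\bar L$ with $\G(\bar L)$ strongly connected. Fix a positive $\tau\in\supp\mu$. By Lemma \ref{lemBlocks}, there are $k_\nu\to\infty$ with $L^{k_\nu}\to\bar L$ and $\Delta t_{k_\nu}\to\tau$. We may assume that every $\G(L^{k_\nu})$ contains $\G(\bar L)$. Write $I_\nu=[t_{k_\nu},t_{k_\nu+1}]$, and let $x$ be a solution whose consensus value $c$ is a jump of size $J$. By Lemma \ref{lemShrink}, $\min_ix_i(t)\le c\le\max_ix_i(t)$ for all $t$.

If $\max_ix_i=c$ at some time, this remains true afterwards. The only anchored set of a strongly connected graph is $\V$. So by Lemma \ref{lemTop}(i), all states equal $c$ at the end of a later interval $I_\nu$, and they stay there. The same holds if $\min_ix_i=c$ at some time.

It remains to exclude the case that $\min_ix_i(t)<c<\max_ix_i(t)$ for all $t$. In this case $\max_i\gamma_i-\min_i\gamma_i\ge J$. Let $\xi^\nu$ be the normalized left null vector of $L^{k_\nu}$. It converges to that of $\bar L$, which is positive. On $I_\nu$ we use the Lyapunov function of Liu, Lu, \& Chen (2015), in the form
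\[
E_\nu(t)=\sum_i\xi_i^\nu\int_c^{x_i(t)}g(s)\,ds .
\]
The chain rule and the identity $(\xi^\nu)^\top L^{k_\nu}=0$ give, almost everywhere on $I_\nu$,
\[
\dot E_\nu=\sum_i\xi^\nu_i\gamma_i\dot x_i=-\frac12\sum_{i,j}\xi_i^\nu w_{ij}^{k_\nu}(\gamma_i-\gamma_j)^2 .
\]
By strong connectivity, at almost every time some edge $j\to i$ of $\G(\bar L)$ has $|\gamma_i-\gamma_j|\ge J/(n-1)$. Hence $\dot E_\nu\le-\rho$ for a constant $\rho>0$ and all large $\nu$. So $E_\nu$ falls by at least $\rho\tau/2$ on $I_\nu$ for large $\nu$. But $x(t)\to c\one$ implies $\sup_{I_\nu}|E_\nu|\to0$, a contradiction.\qquad$\square$

\section{Proof of Proposition \ref{propComplexity}}\label{appComplexity}

Condition (i) is tested by computing the source components of the union graph. Condition (ii) fails exactly when, for one of these components $C$, the set $\V\setminus C$ contains a $\mathscr G$-anchored set. To test this, start with $S=\V\setminus C$. As long as some $\G\in\mathscr G$ has a source component $U$ of $\G[S]$ that is not a source component of $\G$, delete $U$ from $S$.

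No $\mathscr G$-anchored subset $S'$ of $S$ meets $U$. Indeed, a vertex of $S'\cap U$ would be reachable inside $S$ from a source component of $\G$ contained in $S$. Since $U$ is closed in $\G[S]$, that component would meet $U$, and hence equal $U$. So the procedure stops after at most $n$ deletions, with the empty set if there is no $\mathscr G$-anchored subset, and with such a subset otherwise.

Condition (iii) is in coNP, because two disjoint $\mathscr G$-anchored sets can be verified in polynomial time. For hardness, consider a formula in conjunctive normal form with nonempty clauses. The vertices are the literals $y$ and $\bar y$ of all variables, together with two further vertices $p$ and $q$. For a vertex $v$ and a nonempty set $N$ not containing $v$, let $\mathcal H(v,N)$ be the graph whose edges are $u\to v$ for $u\in N$. A nonempty set $S$ is anchored in this graph exactly when $v\notin S$ or $S\cap N\ne\emptyset$. Let $\mathscr G$ consist of
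\begin{itemize}
\item $\mathcal H(\ell,\{p,q\})$ for each literal $\ell$;
\item $\mathcal H(p,N)$ for each clause, where $N$ is its set of literals;
\item $\mathcal H(q,\{y,\bar y\})$ for each variable $y$.
\end{itemize}

Given a satisfying assignment, the set consisting of $p$ and the true literals is $\mathscr G$-anchored, and so is its complement. Conversely, let $S$ and $T$ be disjoint $\mathscr G$-anchored sets. Each contains $p$ or $q$, so we may assume that $p\in S$ and $q\in T$. Then $T$ contains a literal of every variable, so $S$ contains no complementary pair of literals. Since $S$ meets every clause, making its literals true satisfies the formula. Thus condition (iii) holds exactly when the formula is unsatisfiable.\qquad$\square$

\end{document}
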